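# How Much Can the Properties of Features Save? Gap Theorems for Measurements and Instances in Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-features are properties of a feature that are known before it is measured. We ask how much they can reduce the cost of selecting a nearly optimal set of $n$ out of $N$ features. We assume that the quality of a set is its expected score on a random instance, and that the map from meta-features to quality lies in a known but arbitrary class. Costs are worst-case over pools of candidates and over the dependence between scores. Running time is not counted.

For fixed $n$ and any sufficiently small fixed accuracy, we prove that the number of measurements is bounded, or $\Theta(\log N)$, or at least linear in $N$. No intermediate rate occurs, and two combinatorial parameters decide the case. The same three cases govern the number of training instances. If qualities are bounded away from 0 and 1, this number is bounded in the first case and $\Theta(\log N)$ in the third. In the second it lies between $\Omega(\log\log N)$ and $(\log N)^{o(1)}$, and it is $\Theta(\log\log N)$ if the class takes finitely many values. Finally, when features are scored individually and $n$ may grow, exactly four measurement rates occur as $N/n$ grows: $1$, $\log(N/n)$, $N/n$ and $N$.

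**Keywords:** feature selection, meta-features, unobserved features, query complexity, sample complexity

## 1. Introduction

A learner who selects features from a large pool pays twice. Candidates have to be computed or assayed, and enough labeled instances have to be collected to tell good candidates from lucky ones. Without prior knowledge, the first cost is at least linear in the pool size $N$ and the second is logarithmic.

Krupka, Navot and Tishby (2008) proposed to reduce both costs by describing each feature through its properties, or *meta-features*, and learning a map from these properties to feature quality. Their algorithm MF-PFS repeatedly measures a few candidates, predicts the quality of the others, and discards the least promising. They demonstrated the saving in measurements experimentally. Their theory bounds the generalization error of the final classifier, through the number of search steps or the VC-dimension of a class of selection rules. It does not say when measurements can be saved, or how many.

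We answer this question for every class of quality maps, in terms of growth with $N$. A class might be expected to permit any degree of saving, say $\sqrt N$ or $\log^2N$ measurements. Measurements are noisy, so faint hints about the location of good features could seemingly be priced at any level. We show that this does not happen in the worst case over pools. Every class has one of the three types in Table 1. The quality of a set may depend on its members in any way, so redundancy and interactions are covered.

| Type | Measurements | Training instances |
|---|---|---|
| I | $O(1)$ | $O(1)$ |
| II | $\Theta(\log N)$ | $\Omega(\log\log N)$ and $(\log N)^{o(1)}$; $\Theta(\log\log N)$ for finitely many values |
| III | $\Omega(N)$ and $O(N\log N)$; $\Theta(N)$ for $n=1$ | $\Theta(\log N)$ |

*Table 1: Worst-case cost of selecting $n$ of $N$ features when the quality map lies in a known class. The class, $n$ and a small accuracy are fixed. The lower bounds on instances assume qualities bounded away from 0 and 1.*

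The second column of costs does not follow from uniform convergence, since estimating all $N$ qualities can require $\log N$ instances. For finitely-valued classes, the number of instances needed for selection is of the order of the *logarithm of the number of measurements*, however strongly the features are correlated. This bears on problems such as gene selection, where instances are the scarce resource (Ein-Dor et al., 2006).

Section 2 defines the model and the types. Sections 3 and 4 give algorithms that save measurements and instances, and Section 5 gives lower bounds. Section 6 states the classification and extends it to a growing number of selected features. Examples appear in Section 7 and open questions in Section 8.

### 1.1 Related Work

The closest results concern noiseless queries. Kane et al. (2017) showed that their *inference dimension* separates logarithmic from linear query complexity in active classification with comparisons. Cohen-Addad et al. (2025) adapted this idea to optimizing a linear function by exact comparisons. Hanneke and Yang (2015) characterized the label complexity of active classification, also under noise, by the *star number*, and Foster et al. (2021) gave a scale-sensitive version. Moshkov (2005) studied related gaps for the depth of decision trees. Our stars are a one-sided variant of these notions. Li et al. (2022) used Ramsey's theorem to split long eluder sequences into stars and thresholds, and our use of it is similar in spirit.

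For $n=1$, our measurement problem is that of finding a nearly best arm in a structured bandit (Amin et al., 2011; Russo and Van Roy, 2013). For a fixed set of arms, learnability can be undecidable (Hanneke and Yang, 2023). Under arbitrary noise it is characterized by a maximin volume, which leaves a wide range of possible costs (Hanneke and Wang, 2025). We take the worst case over pools, as distribution-free learning takes the worst case over distributions. This is what produces the gaps. To our knowledge, neither these gaps nor the doubly logarithmic number of instances was known.

Several tools are borrowed. Algorithm 1 uses the sampling and weight-doubling scheme of Clarkson (1995). Randomly shifted rounding is standard in replicable learning (Impagliazzo et al., 2022). General methods for reusing a sample (Bassily et al., 2016) would give about $\sqrt{\log N}$ instances for $\log N$ adaptive queries, which Section 4 improves on in our setting. The matching step in Section 6.2 comes from apprenticeship learning (Abbeel and Ng, 2004).

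## 2. Framework and Notation

Let $U$ be any set of meta-feature vectors. Until Section 6.2 we identify a feature with its vector and fix the number $n\ge1$ of features to select. We write $[Z]^n$ for the family of $n$-subsets of $Z$. A *quality map* is a function $q:[U]^n\to[0,1]$, and $\mathcal Q$ is a nonempty class of such maps. For finite $Z$, let
$$q^*(Z)=\max_{F\in[Z]^n}q(F),\qquad \|q-q'\|_Z=\max_{F\in[Z]^n}|q(F)-q'(F)|.$$

A *pool* is a set $X\subseteq U$ with $n\le|X|\le N$. An instance assigns a *score* $\sigma(F)\in[0,1]$ to each $F\in[X]^n$. A *task* is a distribution of such score tables with $\mathbb E\,\sigma(F)=q(F)$ for all $F$, for some $q\in\mathcal Q$. Instances are independent, but the scores within one instance may depend on each other arbitrarily.

For example, $\sigma(F)$ may indicate whether a fixed rule applied to the features in $F$ classifies the instance correctly. For $n=1$ it may indicate whether a binary feature equals the label. Every distribution of binary scores arises in this way, so for $n=1$ our lower bounds apply to ordinary binary features.

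A *measurement* computes one feature on one instance. The learner sees the score of $F$ on an instance once all features of $F$ have been measured on it. The learner knows $\mathcal Q$ and $X$, may be adaptive and randomized, and observes only scores. It succeeds if its output $F$ is *$\epsilon$-optimal*, that is, $q(F)\ge q^*(X)-\epsilon$.

Let $M_\epsilon(N)$ be the least budget of measurements with which, for every pool, some learner succeeds on every task with probability at least $2/3$. Let $I_\epsilon(N)$ be the corresponding budget of instances when measurements are free. Hoeffding's inequality gives
$$I_\epsilon(N)=O(\log N),\qquad M_\epsilon(N)=O(N\log N).\tag{1}$$
Constants may depend on $\mathcal Q$, $n$ and $\epsilon$. The symbol $\log$ denotes the base 2 logarithm.

For a list $F_1,\dots,F_d\in[U]^n$ with $d\ge2$, put $X_{-i}=\bigcup_{j\ne i}F_j$.

**Definition 1** *The list is $\epsilon$-competitive if there are witnesses $q_1,\dots,q_d\in\mathcal Q$ with*
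$$q_i(F_i)>q_i^*(X_{-i})+\epsilon\quad\text{for all }i.$$
*It is an $(\epsilon,\eta)$-star if the witnesses and a map $q_0\in\mathcal Q$ can be chosen so that also $\|q_i-q_0\|_{X_{-i}}\le\eta$ for all $i$. We denote the suprema of the lengths of such lists by $W(\epsilon)$ and $S(\epsilon,\eta)$, taking the value 1 if there is no such list.*

In a competitive list any member may be the one that matters. In a star, moreover, the other members give almost no sign of this. Both properties pass to sublists of length at least two.

**Definition 2** *The class $\mathcal Q$ has type I if $W(\epsilon)<\infty$ for all $\epsilon>0$. It has type III if there is an $\epsilon>0$ with $S(\epsilon,\eta)=\infty$ for all $\eta>0$. Otherwise it has type II.*

Since $S(\epsilon,\eta)\le W(\epsilon)$, each class has exactly one type.

## 3. Ruling Out Features without Measuring Them

Fix $\epsilon$ and a pool $X$. For $Z\subseteq X$ with $|Z|\ge n$, let
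$$V(Z)=\{F\in[X]^n:\ q'(F)>q'^*(Z)+\epsilon\text{ for some }q'\in\mathcal Q\}.$$
These are the sets that might improve substantially on $Z$. Define $V(Z,y,r)$ in the same way, with the added requirement $\|q'-y\|_Z\le r$.

**Lemma 3** *Let $w$ be a distribution on $[X]^n$, and let $Z$ be the union of $b$ independent draws from $w$. For every $q\in\mathcal Q$,*
$$\mathbb E\,w(V(Z))\le\frac{W(\epsilon)}{b+1},\qquad \mathbb E\,w(V(Z,q,\eta))\le\frac{S(\epsilon,\eta)}{b+1}.$$

**Proof** Draw $F_1,\dots,F_{b+1}$ and mark $i$ if $F_i\in V(X_{-i})$. If at least two indices are marked, they form a competitive list. So at most $W(\epsilon)$ are marked. By symmetry, the last index is marked with probability at most $W(\epsilon)/(b+1)$, and this probability equals $\mathbb E\,w(V(Z))$. For the second bound, mark $i$ if $F_i\in V(X_{-i},q,\eta)$. The marked sets now form a star with $q_0=q$. ■

**Lemma 4** *If $W(\epsilon)<\infty$, then $M_{2\epsilon}(N)$ and $I_{2\epsilon}(N)$ are bounded.*

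**Proof** Put $b=20W(\epsilon)$. Consider the finite game in which one player chooses a union $Z$ of $b$ sets, the other chooses $F$, and the first loses if $F\in V(Z)$. By Lemma 3 and the minimax theorem, there is a random $Z$ with $\Pr[F\in V(Z)]\le1/20$ for every $F$.

Apply this to an optimal $F$. With probability at least $19/20$ we have $q^*(Z)\ge q^*(X)-\epsilon$. Since $|Z|\le bn$, a bounded number of measurements estimates all of $[Z]^n$ to within $\epsilon/2$ with probability $19/20$. Output the set with the best estimate. ■

Now assume only that $S=S(\epsilon,\eta)<\infty$, and put $b=1600S$ and $K=\binom{bn}{n}$. Algorithm 1 keeps positive weights $w$ on a family $\mathcal F\subseteq[X]^n$, with total weight $|w|$. Like MF-PFS, it measures a few candidates and predicts which others are promising. It promotes those candidates instead of deleting the rest, so that it can recover from a noisy round.

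---

**Algorithm 1** $w=\mathrm{Promote}(w)$ (one round)

1. Draw $b$ sets independently from $w/|w|$, and let $Z$ be their union.
2. Obtain a *report* $y:[Z]^n\to\mathbb R$ that estimates the quality of the subsets of $Z$.
3. Let $V=\mathcal F\cap V(Z,y,\eta/2)$.
4. If $w(V)\le|w|/8$, double the weight of every set in $V$.

---

Let $q$ be the true map and let $F^*$ maximize $q$ over $\mathcal F$. Call a round

- a *hit* if $q^*(Z)\ge q(F^*)-\epsilon$;
- *crowded* if $w(V(Z,q,\eta))>|w|/8$;
- *accurate* if $\|y-q\|_Z\le\eta/2$.

**Lemma 5** *A round multiplies $|w|$ by less than $2^{1/4}$. Given the past, it is crowded with probability at most $1/200$. If it is accurate, not crowded and not a hit, it doubles $w(F^*)$.*

**Proof** The first claim holds because $9/8<2^{1/4}$. The second follows from Lemma 3 and Markov's inequality. In an accurate round $V\subseteq V(Z,q,\eta)$, so the test in step 4 passes unless the round is crowded. If the round is also not a hit, then $q'=q$ shows that $F^*\in V$. ■

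**Lemma 6** *If $S(\epsilon,\eta)<\infty$ for some $\eta>0$, then $M_{2\epsilon}(N)=O(\log N)$.*

**Proof** Start with unit weights on $\mathcal F=[X]^n$ and run $T=\lceil2n\log N\rceil$ rounds. In each round, report empirical means over $O(\eta^{-2}\log(2K))$ fresh instances, enough for the round to be accurate with probability $199/200$. Each round costs a bounded number of measurements.

By Markov's inequality, with probability at least $0.96$ no more than $T/4$ rounds are crowded or inaccurate. If in addition there were no hit, Lemma 5 would give
$$2^{3T/4}\le w(F^*)\le|w|<N^n2^{T/4},$$
contrary to the choice of $T$. So one of the at most $TK$ reported sets is $\epsilon$-optimal.

To find it we use median elimination (Even-Dar et al., 2006). Given $k$ distributions on $[0,1]$, that algorithm uses $O(k\epsilon^{-2}\log(1/\delta))$ samples and, with probability $1-\delta$, returns one whose mean is within $\epsilon$ of the largest. Take $k\le TK$ and $\delta=0.1$. Each sample costs $n$ measurements. ■

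## 4. Selection with Few Training Instances

The preceding algorithm uses $\Theta(\log N)$ instances, no fewer than (1). To do better we must reuse instances across rounds. This is simple when estimates can be rounded to the exact quality.

**Lemma 7** *Suppose that all maps in $\mathcal Q$ take values in one finite set, and that $S(\epsilon,\eta)<\infty$ for some $\eta>0$. Then $I_\epsilon(N)=O(\log\log N)$. This is attained while measuring only $O(\log N)$ distinct features.*

**Proof** Let $g$ be the smallest gap between two values. Run $T$ rounds as in Lemma 6, with the same $m$ instances in every round. Report each empirical mean rounded to the nearest value, and output the set with the highest report.

Compare this with the ideal run that uses the same random bits and reports $y=q$. As in Lemma 6, the ideal run has a hit with probability at least $0.96$. The at most $TK$ sets on which it reports are independent of the instances. For $m=O(g^{-2}\log(TK))$, all their empirical means have error below $g/2$ with probability $0.9$. On that event the two runs coincide, by induction on the rounds. ■

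For real values this argument fails. Some qualities lie near rounding boundaries, so the course of the run depends on the sample. We therefore follow all runs that mostly agree with the sample. There are exponentially many, but their number grows more slowly than the weight of $F^*$.

**Lemma 8** *Suppose $S(\epsilon,\eta)<\infty$. There is a constant $C$ with the following property. Let $L\ge2$ and $0<\delta<1/2$, and let $l$ be an integer with $C\log(L/\delta)\le l\le L$. Given $\mathcal F\subseteq[X]^n$ with $1\le|\mathcal F|\le2^L$, one can use $C(L/l)\log(L/\delta)$ instances to find $\mathcal F'\subseteq[X]^n$ with $|\mathcal F'|\le2^l$ such that, with probability at least $1-\delta$,*
$$\max_{\mathcal F'}q\ \ge\ \max_{\mathcal F}q-\epsilon.$$

**Proof** Put $h=\eta/2$ and $R=(1/h+2)^K$. By the entropy bound on binomial sums, there is a constant $\beta\in(0,1/2)$ such that
$$\sum_{j\le\beta l}\binom ljR^j\le2^{l/4}\quad\text{for all }l.\tag{2}$$
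Put $\rho=\beta h/(4K)$. Start with unit weights on $\mathcal F$ and perform $H=\lfloor4L/l\rfloor+1\le5L/l$ phases.

*One phase.* Draw $m_0$ fresh instances and compute all empirical means $\hat q$. Draw the random bits for $l$ rounds, and independent shifts $\xi_1,\dots,\xi_l$ uniform in $[0,h)$. Let $\lfloor v\rfloor_t$ denote $v$ rounded down to the grid $\xi_t+h\mathbb Z$.

A *run* is an execution of $l$ rounds from the current weights, using these bits, in which the report of round $t$ is $\lfloor v\rfloor_t$ for some $v:[Z]^n\to[0,1]$. Each round has at most $R$ possible reports. A run is *admissible* if its report differs from $\lfloor\hat q\rfloor_t$ in at most $\beta l$ rounds. It is determined by those rounds and their reports, so by (2) there are at most $2^{l/4}$ admissible runs.

Add $[Z]^n$ to $\mathcal F'$ for every $Z$ drawn in an admissible run. Replace $w$ by the sum of the final weights of all admissible runs. By Lemma 5, this multiplies $|w|$ by at most $2^{l/2}$. After all phases,
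$$|\mathcal F'|\le H2^{l/4}lK\le5LK2^{l/4}\le2^l,$$
provided $C$ is large enough.

*The ideal run.* Condition on the earlier phases, and consider the run that reports $\lfloor q\rfloor_t$. All its rounds are accurate, and it is independent of the instances of this phase. Thus, with $m_0=O(\rho^{-2}\log(LK/\delta))$, we have $|\hat q-q|<\rho$ on its at most $lK$ reported sets, except with probability $\delta/(2H)$.

Call round $t$ *borderline* if some $q(F)$ with $F\in[Z]^n$ is within $\rho$ of the grid. Since $Z$ is independent of $\xi_t$, the conditional probability of this is at most $2\rho K/h=\beta/2$. By Azuma's inequality, the ideal run has at most $\beta l$ borderline rounds and at most $l/4$ crowded rounds, except with probability $2e^{-\Omega(l)}$. For large $C$ this is at most $\delta/(2H)$.

So with probability at least $1-\delta$, the ideal run of every phase is admissible and has at most $l/4$ crowded rounds. If one of these runs has a hit, we are done. Otherwise each phase multiplies $w(F^*)$ by at least $2^{3l/4}$. The ratio $w(F^*)/|w|$ then ends at $2^{-L+Hl/4}>1$ or more, which is impossible. ■

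**Lemma 9** *If $\mathcal Q$ is not of type III, then for every $\epsilon>0$ and every fixed integer $r\ge1$,*
$$I_\epsilon(N)=O\big((\log N)^{1/r}\log\log N\big).$$

**Proof** Put $\Lambda=\lceil(n\log N)^{1/r}\rceil$ and $\delta=1/(4r)$. Starting from $[X]^n$, apply Lemma 8 with accuracy $\epsilon/r$, $L=\Lambda^{j+1}$ and $l=\Lambda^j$, for $j=r-1,\dots,1$. Its condition on $l$ holds for large $N$, and each application uses $O(\Lambda\log\Lambda)$ instances.

At most $2^\Lambda$ sets remain. Another $O(\Lambda)$ instances find one within $\epsilon/r$ of their best, with probability $1-\delta$. The total loss is at most $\epsilon$, and the total failure probability is at most $1/4$. ■

## 5. Limits of Prediction in the Feature Space

Take an $\epsilon$-competitive list and let its union $X$ be the pool. The sets $P_i=F_i\setminus X_{-i}$ are disjoint. Put
$$J(F)=\{i:F\cap P_i\ne\emptyset\},\qquad\text{so that }|J(F)|\le n.$$
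If $i\notin J(F)$, then $F\subseteq X_{-i}$, and $F$ is not $\epsilon$-optimal for $q_i$. Thus **success on $q_i$ requires an output $F$ with $i\in J(F)$.**

We work with *surrogates* $\bar q_i$ that satisfy $\|\bar q_i-q_i\|_X\le\eta$. For a star, let $\bar q_i(F)=q_i(F)$ if $i\in J(F)$, and $\bar q_i(F)=q_0(F)$ otherwise. For general competitive lists, the next lemma gives surrogates whose only hints are "to the left" and "to the right". We call such a list a *ladder*.

**Lemma 10** *If $W(\epsilon)=\infty$, then for all $d\ge2$ and $\eta>0$ there is an $\epsilon$-competitive list of length $d$, with surrogates, such that for each $F$ the value $\bar q_i(F)$ depends on $i$ only through $(\operatorname{sign}(i-j))_{j\in J(F)}$.*

Appendix A contains the proof.

### 5.1 Lower Bounds on Measurements

**Lemma 11** *Let $d=\lfloor N/n\rfloor\ge2$.*

*(a) If $S(\epsilon,\eta)=\infty$ for all $\eta>0$, then $M_\epsilon(N)\ge2d/3-n$.*

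*(b) If $W(\epsilon)=\infty$, then $M_\epsilon(N)\ge\log_3(2d/(3n))$.*

**Proof** Let $T=M_\epsilon(N)$. Take a star or a ladder of length $d$, and draw $i$ uniformly. Let the score of $F$ on instance $t$ be $\mathbf 1[\zeta_{t,F}\le q_i(F)]$, where the $\zeta_{t,F}$ are independent and uniform on $[0,1]$. We may assume that the learner uses only the first $T$ instances.

Replacing $q_i$ by $\bar q_i$ changes these instances with probability at most $TN^n\eta$. So under the surrogates the output $F$ satisfies
$$\Pr[i\in J(F)]\ge2/3-TN^n\eta.\tag{3}$$
Now fix the $\zeta_{t,F}$ and the learner's random bits.

For (a), consider the execution on $q_0$. It measures or outputs at most $T+n$ features. If none lies in $P_i$, the execution on $\bar q_i$ is identical and $i\notin J(F)$. So the left side of (3) is at most $(T+n)/d$.

For (b), record $\operatorname{sign}(i-j)$ whenever a feature of $P_j$ is measured. A score is revealed only when all features of its set have been measured, so these signs determine everything that the learner sees. There are therefore at most $3^T$ possible outputs, and the left side of (3) is at most $n3^T/d$.

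Since $T$ does not depend on $\eta$, we may let $\eta\to0$. ■

For $n=1$, the proof of (a) bounds the worst-case success probability with $T$ measurements by $(T+1)/N$. This is what blind search achieves with noiseless measurements.

### 5.2 Lower Bounds on Instances

When all features are measured, independent noise can be averaged away across features. We need correlated noise that hides $i$ and leaves every expected score unchanged. The following lemma supplies it.

Consider a binary decision tree whose nodes ask questions about $i$. Each internal node $v$ has a *default* answer and an *alternative* answer. It also has a random *alarm* $a_v\in\{0,1\}$. If the true answer at $v$ is the default, then $a_v=0$. Otherwise $a_v=1$ with probability $1-p$. Given $i$, the alarm at $v$ is independent of the collection of alarms below $v$.

**Lemma 12** *Suppose that the leaves have values in $[2\kappa,1-2\kappa]$, that each path from the root has at most $n$ alternative edges, and that $p/(1-p)=\kappa/n$. Then there is a function $g$ of the alarms, with values in $[\kappa,1-\kappa]$, whose expectation for each $i$ is the value of the leaf that $i$ reaches.*

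**Proof** At a leaf, let $g_v$ be its value. At a node with default child $v_0$ and alternative child $v_1$, let
$$g_v=g_{v_0}+\frac{a_v}{1-p}\,(g_{v_1}-g_{v_0}).$$
By independence, $\mathbb Eg_v$ equals $\mathbb Eg_{v_0}$ or $\mathbb Eg_{v_1}$, according to the true answer. Hence the value $g$ at the root has the required expectation.

Let $k_v$ be the largest number of alternative edges on a path down from $v$. We claim that $g_v$ is within $k_v\kappa/n$ of the interval $[2\kappa,1-2\kappa]$. If $a_v=0$, then $g_v=g_{v_0}$. If $a_v=1$, then $g_v=g_{v_1}+(\kappa/n)(g_{v_1}-g_{v_0})$. By induction the values of both children lie in $[0,1]$, and $k_v\ge k_{v_1}+1$. The claim follows. ■

**Lemma 13** *Suppose that all qualities lie in $[c,1-c]$ with $c>0$. Let $p/(1-p)=c/(4n)$, $d=\lfloor N/n\rfloor\ge2$, $L=\lfloor\log d\rfloor$ and $m=I_\epsilon(N)$.*

*(a) If $S(\epsilon,\eta)=\infty$ for all $\eta>0$, then $p^m\le2n/d$. Hence $m=\Omega(\log N)$.*

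*(b) If $W(\epsilon)=\infty$, then $p^m\le2\ln(2n)/L$. Hence $m=\Omega(\log\log N)$.*

**Proof** Put $\kappa=c/4$, and choose $0<\eta\le\kappa$ with $mN^n\eta\le1/6$. Take a star of length $d$ for (a) and a ladder of length $2^L$ for (b). The surrogates lie in $[2\kappa,1-2\kappa]$. Draw $i$ uniformly.

In each case we will define a hidden variable $\omega$, drawn independently for each instance given $i$. Lemma 12 will then give functions $g_F(\omega)\in[\kappa,1-\kappa]$ with $\mathbb E[g_F(\omega)\mid i]=\bar q_i(F)$. Given $\omega$, let the scores be independent Bernoulli variables with means
$$g_F(\omega)+q_i(F)-\bar q_i(F)\in[0,1].$$
This is a task with quality map exactly $q_i$.

Dropping the term $q_i-\bar q_i$ changes the sample with probability at most $1/6$. After this change, the sample depends on $i$ only through $\omega_1,\dots,\omega_m$. In both constructions, $i$ given these variables is uniform on some set $B$. Since $|J(F)|\le n$, success implies
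$$\mathbb E\,[n/|B|]\ge1/2.\tag{4}$$

(a) Let $\omega$ be a set of indices that contains $i$, and contains each other index independently with probability $p$. The tree for $F$ asks "is $i=j$?" for each $j\in J(F)$ in turn. The default answer is yes, with leaf value $q_j(F)$. The last leaf has value $q_0(F)$. The alarm is $\mathbf 1[j\notin\omega]$. Lemma 12 applies.

The likelihood of $\omega$ is the same for all of its members. So $B=\bigcap_t\omega_t$, and $|B|$ has the law of $1+\mathrm{Bin}(d-1,p^m)$. Thus $\mathbb E[1/|B|]\le1/(dp^m)$, and (4) gives the claim.

(b) Write the indices as $L$-bit strings in lexicographic order. Let $\omega$ be the string $i$ with each bit erased independently with probability $p$.

The tree for $F$ reads the bits of $i$ in order. It continues as long as the prefix read is a proper prefix of a member of $J(F)$. At a leaf all signs $\operatorname{sign}(i-j)$, $j\in J(F)$, are known, and so is $\bar q_i(F)$. At each node, choose as the default a bit that continues some member of $J(F)$. Every alternative edge reduces the number of members of $J(F)$ that match the prefix, so a path has at most $n$ such edges. The alarm sounds if the bit is unerased and differs from the default. Again Lemma 12 applies.

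Here $|B|=2^Y$, where $Y\sim\mathrm{Bin}(L,p^m)$ counts the bits erased in all $m$ instances. Thus $\mathbb E[1/|B|]=(1-p^m/2)^L\le e^{-Lp^m/2}$, and (4) gives the claim. ■

## 6. Classification of Quality Maps

### 6.1 A Fixed Number of Selected Features

The preceding lemmas combine into our two main results.

**Theorem 14** *Fix $n$ and a class $\mathcal Q$. There is an $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0]$, as $N\to\infty$:*

1. *in type I, $M_\epsilon(N)=O(1)$;*
2. *in type II, $M_\epsilon(N)=\Theta(\log N)$;*
3. *in type III, $M_\epsilon(N)$ is $\Omega(N)$ and $O(N\log N)$, and it is $\Theta(N)$ if $n=1$.*

**Theorem 15** *Assume in addition that all qualities lie in $[c,1-c]$ for some $c>0$. For each fixed $\epsilon\in(0,\epsilon_0]$:*

1. *in type I, $I_\epsilon(N)=O(1)$;*
2. *in type II, $I_\epsilon(N)$ is $\Omega(\log\log N)$ and at most $(\log N)^{o(1)}$, and it is $\Theta(\log\log N)$ if the maps in $\mathcal Q$ take values in one finite set;*
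3. *in type III, $I_\epsilon(N)=\Theta(\log N)$.*

*In both theorems the upper bounds hold for every $\epsilon>0$, and without the assumption on $c$.*

**Proof (of Theorems 14 and 15)** Type I is Lemma 4. In type II, every accuracy has a finite star parameter for some $\eta$, so Lemmas 6, 7 and 9 give the upper bounds. Also $W(\epsilon_0)=\infty$ for some $\epsilon_0$, so Lemmas 11(b) and 13(b) give the lower bounds. In type III, use Lemmas 11(a) and 13(a) for the lower bounds. The upper bounds are (1) and, for $n=1$, median elimination. Lower bounds at $\epsilon_0$ also hold at every smaller accuracy. ■

### 6.2 A Growing Number of Selected Features

MF-PFS ranks features individually and keeps a large number of them. To cover this case, let $\mathcal Q$ be a class of maps $U\to[0,1]$. Its type and $M_\epsilon$ refer to the selection of one feature. We now allow several features in a pool to share a meta-feature vector. The learner must output $n$ features whose average quality is within $\epsilon$ of the best possible average. Let $A_\epsilon(n,N)$ be the number of measurements needed to do so with probability $2/3$. In this subsection, constants do not depend on $n$.

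A set $E\subseteq U$ is *$\gamma$-shattered* if there is $\tau:E\to\mathbb R$ such that every $B\subseteq E$ has a map $q_B\in\mathcal Q$ with $q_B\ge\tau+\gamma$ on $B$ and $q_B\le\tau-\gamma$ on $E\setminus B$. Call $\mathcal Q$ *learnable* if, for each $\gamma>0$, the $\gamma$-shattered sets have bounded size.

**Lemma 16** *Suppose that arbitrarily large sets are $\gamma$-shattered. For all $N$ and $0<\eta\le\gamma$ there are features $x_1,\dots,x_N$ and numbers $a'\ge a+\gamma$ with the following property. For each $D\subseteq\{1,\dots,N\}$, some map in $\mathcal Q$ has its value at $x_j$ in $[a',a'+\eta)$ for $j\in D$, and in $[a,a+\eta)$ for $j\notin D$.*

The proof is in Appendix A. Taking $D$ empty or a singleton gives $S(\gamma/2,\eta)=\infty$ for all $\eta>0$. Hence classes of types I and II are learnable. We also use the following result.

**Theorem 17 (Alon et al., 1997)** *If $\mathcal Q$ is learnable, then for each $\epsilon>0$ there is an $r$ such that, for every finitely supported distribution $\pi$, the empirical distribution $\hat\pi$ of $r$ independent draws satisfies $\mathbb E\sup_{q\in\mathcal Q}|\mathbb E_{\hat\pi}q-\mathbb E_\pi q|\le\epsilon$.*

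**Theorem 18** *Fix a class $\mathcal Q$ of maps on single features and a sufficiently small $\epsilon>0$. Uniformly over all $n$ and $N$ with $N/n$ above a constant,*
$$A_\epsilon(n,N)=\begin{cases}O(1)&\text{in type I},\\ \Theta(\log(N/n))&\text{in type II},\\ \Theta(N/n)&\text{in type III, if }\mathcal Q\text{ is learnable},\\ \Theta(N)&\text{if }\mathcal Q\text{ is not learnable}.\end{cases}$$

**Proof** *Upper bounds for learnable classes.* Write $N$ for the actual pool size and $\mathrm{OPT}$ for the best average. Put $k=\lceil4/\epsilon^2\rceil$. By repeating a selector for one feature and comparing its outputs on fresh instances, we obtain one with expected loss at most $\epsilon$. Its cost on pools of size $s$ is $O(1+M_{\epsilon/4}(s))$. If we apply it repeatedly, removing each pick from the pool, the $j$th pick has expected quality at least the $j$th largest quality minus $\epsilon$.

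If $n\le k$, we make $n$ picks from the whole pool. Otherwise, draw a uniform subpool of size $s=\lfloor kN/n\rfloor$, make $k$ picks from it, and let $\pi$ be the law of a uniformly chosen pick. A feature enters the subpool with probability at most $k/n$, so $\pi$ gives it mass at most $1/n$.

Let $Y$ count the members of a fixed optimal $n$-set that enter the subpool. Its mean lies in $[k-1,k]$ and its variance is at most $k$. The best $k$ features of the subpool have total quality at least that of these $Y$ features, minus $(Y-k)_+$. Therefore
$$\mathbb E_\pi q\ge\frac{(k-1)\mathrm{OPT}-\sqrt k}{k}-\epsilon\ge\mathrm{OPT}-2\epsilon.$$

Repeat this experiment independently $r$ times, with $r$ from Theorem 17. Among distributions $w$ on the pool with all masses at most $1/n$, choose one that minimizes $\sup_{q'\in\mathcal Q}|\mathbb E_wq'-\mathbb E_{\hat\pi}q'|$. Since $\pi$ is such a distribution, the expectation of $\mathbb E_wq$ is at least $\mathrm{OPT}-4\epsilon$.

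Every such $w$ is a mixture of uniform distributions on $n$-subsets. Output a subset drawn from this mixture. By Markov's inequality, its loss is at most $12\epsilon$ with probability $2/3$. The cost is $O(1+M_{\epsilon/4}(\lfloor kN/n\rfloor))$. Rescaling $\epsilon$ and applying Theorem 14 gives the first three upper bounds.

*The general upper bound.* Suppose first that $n>k$. Split the pool at random into $\lfloor n/k\rfloor$ disjoint subpools of size $s$, ignoring any remainder. Make $k$ picks from each by median elimination, which needs no assumption on $\mathcal Q$. This costs $O(N)$. Each subpool is uniform, so the picks have expected average at least $\mathrm{OPT}-2\epsilon$, as above. Fill the fewer than $k$ remaining places arbitrarily. If $n\ge k/\epsilon$, this loses at most another $\epsilon$. If $n<k/\epsilon$, instead make all $n$ picks from the whole pool, again at cost $O(N)$. Conclude by Markov's inequality.

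*Lower bounds in types II and III.* Take the ladder or star of Lemma 11 for one selected feature, with accuracy $\epsilon_0$ and length $\lfloor N/n\rfloor$. Replace each feature by $n$ copies that share its scores. If $\epsilon\le\epsilon_0/2$, more than half of a successful output for $q_i$ consists of copies of the $i$th feature. The output thus identifies $i$, and the proof of Lemma 11 applies.

*Lower bound for classes that are not learnable.* Use Lemma 16 with $\eta\le\gamma/4$ and a uniformly random $n$-set $D$. Assume $n\le N/4$, $\epsilon\le\gamma/4$ and a budget $T\le N/100$. A successful output shares more than $n/2$ features with $D$.

Use independent Bernoulli scores. Replacing their means by $a'$ and $a$ changes the data with probability at most $TN\eta$. After this change, a measurement reveals at most whether its feature belongs to $D$. The expected overlap of the output with $D$ is then at most
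$$\frac{nT}{N}+\frac{n^2}{N-T}\le0.27n.$$
So the success probability is at most $0.54+TN\eta$, which is below $2/3$ for small $\eta$. ■

## 7. What Makes Meta-features Useful

The following classes of maps on single features show that all the cases occur.

1. The witnesses of an $\epsilon$-competitive list are more than $\epsilon$ apart in the supremum norm. Hence every totally bounded class has type I. An example is the class of 1-Lipschitz maps on a bounded subset of $\mathbb R^k$. The nondecreasing maps on $\mathbb R$ also have type I, since $W(\epsilon)=1$.

2. Let $U=\mathbb R$. Suppose that quality is nondecreasing and at least $1/2$ up to and including an unknown point $t$, and equals $1/4$ beyond it. Features thus improve with their complexity until they stop working. The class contains the maps that equal $1/2$ before $t$, $3/4$ at $t$ and $1/4$ after $t$, so $W(\epsilon)=\infty$ for $\epsilon<1/4$. In a competitive list $x_1<x_2<x_3$ we must have $q_1(x_2)=1/4$ and $q_3(x_2)\ge1/2$. Hence $S(\epsilon,\eta)\le2$ for $\eta<1/8$, and the class has type II. Its three-valued subclass just described needs $\Theta(\log N)$ measurements and $\Theta(\log\log N)$ instances.

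3. In that subclass, change the value before $t$ from $1/2$ to $1/4$. Any $d+1$ points now give a star of length $d$, with the peak of $q_0$ at the omitted point. The class is still learnable, but it has type III. The same holds for maps that equal $3/4$ on a half-plane and $1/4$ elsewhere, as points on a circle show.

4. The class of all maps from an infinite set to $\{1/4,3/4\}$ is not learnable.

In examples 2 and 3 the best feature is specified by a single number, and regression from meta-features to quality generalizes well. Yet the costs differ exponentially. What separates them is whether *poor* features carry information about where the good ones are. When meta-features are designed to save measurements, this is the property to look for. The accuracy of predicted quality on random features does not test it.

## 8. Summary and Discussion

For a known class of quality maps and worst-case pools, we showed that selecting a fixed number of features takes a bounded, logarithmic, or at least linear number of measurements. In particular, if $o(N)$ measurements suffice at every accuracy, then $O(\log N)$ measurements suffice, and so do $(\log N)^{o(1)}$ instances. For individually scored features, ordinary learnability in the feature space reduces the cost from $N$ to $N/n$. The absence of long stars reduces it further, to at most logarithmic in $N/n$.

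One part of the classification is incomplete. For type II classes with infinitely many values, we do not know whether $O(\log\log N)$ instances always suffice. The obstacle is that each application of Lemma 8 loses some accuracy. We also leave a logarithmic gap in the measurements for type III when $n>1$.

Our constants depend on the class and on the accuracy, and they may be large. The algorithms need not run in polynomial time. Finally, we assumed that the true quality map belongs to the class. It would be useful to know which gaps remain when the meta-features explain only part of the variation in quality.

## Appendix A. Proofs for Lemmas 10 and 16

We use two classical facts. The first is the sunflower lemma (Erdős and Rado, 1960): every sufficiently large family of distinct $n$-sets contains a prescribed number of sets whose pairwise intersections all equal one set. The second is the theorem of Ramsey (1930): if the $r$-subsets of a sufficiently large set are given boundedly many colors, then some subset of prescribed size has all its $r$-subsets of one color.

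**Proof (of Lemma 10)** Start with a sufficiently long $\epsilon$-competitive list. Its members are distinct, so we may pass to a long sunflower $F_j=C_0\cup P_j$. The petals $P_j$ are disjoint, nonempty and of equal size. Number the elements of each petal.

Let $1\le r\le n+1$ and $j_1<\dots<j_r$. Describe an $n$-subset $F$ of $C_0\cup P_{j_1}\cup\dots\cup P_{j_r}$ by giving $F\cap C_0$ and, for each position $s\le r$, which numbered elements of $P_{j_s}$ it contains. Color $\{j_1,\dots,j_r\}$ by the values $\lfloor q_{j_s}(F)/\eta\rfloor$, listed for all positions $s$ and all descriptions. The number of colors is bounded in terms of $n$ and $\eta$. Applying Ramsey's theorem for each $r$ in turn leaves $d$ indices on which all these colorings are constant.

Put $\bar q_i=\eta\lfloor q_i/\eta\rfloor$. Suppose that $i\ne i'$ have the same signs relative to $J(F)$. Then neither belongs to $J(F)$. The sets $J(F)\cup\{i\}$ and $J(F)\cup\{i'\}$ have the same color, the indices $i$ and $i'$ occupy the same position in them, and $F$ has the same description in both. Hence $\bar q_i(F)=\bar q_{i'}(F)$. ■

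**Proof (of Lemma 16)** Put $d=N\lceil1+1/\eta\rceil^2$, and order a sufficiently large $\gamma$-shattered set. Color each $d$-subset $B$ by the ordered list $(\lfloor q_B(x)/\eta\rfloor)_{x\in B}$. Color each $(d+1)$-subset $B'$ by the ordered list $(\lfloor q_{B'\setminus\{x\}}(x)/\eta\rfloor)_{x\in B'}$. By Ramsey's theorem there are points $x_1<x_1'<\dots<x_d<x_d'$ on which both colorings are constant.

For $D\subseteq\{1,\dots,d\}$, let
$$B_D=\{x_j:j\in D\}\cup\{x_j':j\notin D\}.$$
If $j\in D$, then $x_j$ is the $j$th element of $B_D$. So $\eta\lfloor q_{B_D}(x_j)/\eta\rfloor$ is a number $a_j'$ that does not otherwise depend on $D$. If $j\notin D$, then $x_j$ is the $j$th element of $B_D\cup\{x_j\}$, and the rounded value is likewise a fixed number $a_j$.

Shattering gives $a_j'-a_j\ge2\gamma-\eta\ge\gamma$. By the choice of $d$, some $N$ indices share the same pair $(a_j,a_j')$. Keep those indices. ■

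## Appendix B. Notation Table

| Notation | Short description | Sections |
|---|---|---|
| $X$, $N$, $n$ | pool, bound on its size, number of selected features | 2 |
| $q$, $\mathcal Q$ | quality map, class of quality maps | 2 |
| $q^*(Z)$ | best quality of an $n$-subset of $Z$ | 2 |
| $M_\epsilon(N)$, $I_\epsilon(N)$ | required measurements, required instances | 2 |
| $W(\epsilon)$, $S(\epsilon,\eta)$ | largest length of a competitive list, of a star | 2 |
| $V(Z)$, $V(Z,y,r)$ | sets that might improve on $Z$ | 3 |
| $b$, $K$ | sets drawn per round, bound on sets reported per round | 3, 4 |
| $P_i$, $J(F)$ | features found only in $F_i$, indices $i$ for which $F$ meets $P_i$ | 5 |
| $\bar q_i$ | surrogate for the witness $q_i$ | 5 |
| $A_\epsilon(n,N)$ | measurements for selecting $n$ individually scored features | 6.2 |
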